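# How Often Should the Agents Compute? The Exact Complexity of Snapshot Single-Loop Decentralized Bilevel Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The snapshot algorithm S³LDBO lets a network of agents solve a bilevel problem while evaluating derivatives only with probability $p$ in each iteration. Its known guarantee does not show that this saves any evaluations. We ask how much can be saved, and determine the answer up to absolute constants. With the best constant stepsizes, the worst-case ergodic rate is $\Theta(\kappa^4\tau/K)$, where $\kappa$ is the lower-level condition number, $1-\rho$ is the spectral gap, and $\tau=1/p+p/(1-\rho)^2$. For lazy mixing matrices, $\tau=1/p+1/(1-\rho)$. Hence $p=1-\rho$ is an optimal choice. It makes the number of evaluations independent of the network, and for general matrices it also reduces the number of communication rounds by a factor of order $1/(1-\rho)$. We further give a single-loop variant that needs $\mathcal O(\kappa^4/\varepsilon)$ evaluations and $\mathcal O(\kappa^4/(\varepsilon\sqrt{1-\rho}))$ rounds. Finally, we prove that the last iterate of S³LDBO has no polynomial rate.

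## I. Introduction

Hyperparameter tuning, data cleaning and meta-learning all lead to bilevel optimization. When the data are spread over a network, each agent pays for two resources: derivative evaluations and communication rounds. This paper studies how they interact in the decentralized bilevel optimization (DBO) problem

$$
\min_x\ \Phi(x):=F(x,y^*(x))\quad\text{s.t.}\quad y^*(x)=\arg\min_y f(x,y), \tag{1}
$$

where $F=\frac1n\sum_iF_i$, $f=\frac1n\sum_if_i$, and only agent $i$ can access $F_i$ and $f_i$.

Yin et al. [1] recently proposed S³LDBO for (1). The agents communicate in every iteration, but compute only when a shared coin of bias $p$ shows heads. Thus $K$ iterations cost $pK$ evaluations on average. However, the analysis in [1] requires a stepsize $\mathcal O(p(1-\rho)^3)$, which cancels this gain. It also assumes $p>1-\rho$, a condition that its authors attribute to the proof. We therefore ask: *once the stepsizes are tuned, how much does skipping save, and which $p$ is best?*

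### A. Related work

*Bilevel optimization.* The single-loop method SOBA is due to Dagréou et al. [3]. The dependence of single-loop methods on $\kappa$ was studied in [5], [6]. Ying et al. [7] recently obtained an upper bound of order $\kappa^4$ on one machine with a warm start. Methods with accelerated inner loops attain $\widetilde{\mathcal O}(\kappa^{7/2})$ [8].

*Decentralized optimization.* Song et al. [4] introduced snapshot gradient tracking and loopless Chebyshev acceleration for single-level problems with strongly convex local functions. They already tie the snapshot probability to the spectral gap. Without snapshots, the spectral dependence of single-level gradient tracking, including the role of negative eigenvalues, is studied in [10]–[12]. Inner consensus loops are the usual alternative way to make computation independent of the network [13].

*Decentralized bilevel optimization.* SLDBO [2] combines SOBA with gradient tracking and a projection. It is the case $p=1$ of S³LDBO. SPARKLE [9] gives network-dependent bounds for a family of single-loop methods that compute in every iteration. To our knowledge, no single-loop DBO method had matching upper and lower bounds in $\kappa$ and $\rho$, or was known to attain the optimal network dependence in both resources.

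### B. Main results

- We prove the rate $\mathcal O(\kappa^4\tau/K)$ for unmodified S³LDBO, for every $p\in(0,1]$, under the assumptions of [1].
- We prove that no constant stepsizes improve this rate in $\kappa$, $p$ or $\rho$. The lower bound covers SLDBO, and shows that $\kappa^4$ is necessary for deterministic SOBA.
- We give a single-loop variant whose evaluation and round counts are both optimal in $\rho$ and $\varepsilon$, without logarithmic factors.
- We show that the convergence in probability proved in [1] can be as slow as $1/\log K$.

The table gives the costs of the resulting ergodic guarantees, in units of $\kappa^4/\varepsilon$.

| Method | Mixing matrix | Rounds | Evaluations per agent |
|---|---|---|---|
| SLDBO ($p=1$) | general | $\Theta((1-\rho)^{-2})$ | $\Theta((1-\rho)^{-2})$ |
| SLDBO ($p=1$) | lazy | $\Theta((1-\rho)^{-1})$ | $\Theta((1-\rho)^{-1})$ |
| S³LDBO ($p=1-\rho$) | either | $\Theta((1-\rho)^{-1})$ | $\Theta(1)$ |
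| Algorithm 1 | either | $\mathcal O((1-\rho)^{-1/2})$ | $\mathcal O(1)$ |

The main difficulty is that the network average receives kicks of weight $1/p$ and is also moved by the local projections. We replace it with a *shadow sequence*, which is known before the current coin is tossed and follows projected SOBA up to a small perturbation. The argument builds on the small-gain approach of [16] and the perturbed-iterate viewpoint of [17].

### C. Organization

Section II collects the assumptions and two lemmas. Section III presents the algorithms and the theorems, and Section IV concludes. The theorems are proved in the Appendix.

## II. Preliminaries

We write $\nabla_1,\nabla_2$ for the partial gradients in $x,y$. For a stack $a=(a_1,\dots,a_n)$, let $\bar a$ be its average and let $a_\perp=a-\bar a$. The squared norm of a stack is the *mean* of the squared norms of its entries. Let $J=\frac1n\mathbf 1\mathbf 1^{\mathsf T}$.

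We use the assumptions of [1], after dividing all functions by a common upper bound on their regularity constants.

**Assumption II.1.** The average $f(x,\cdot)$ is $1/\kappa$-strongly convex, with $\kappa\ge1$. The maps $\nabla F_i$, $\nabla f_i$, $\nabla^2_{12}f_i$ and $\nabla^2_{22}f_i$ are 1-Lipschitz. Moreover, $\|\nabla_2F(x,y^*(x))\|\le1$ for all $x$, and $\inf\Phi>-\infty$.

**Assumption II.2.** The mixing matrix $W$ is nonnegative, symmetric and doubly stochastic, and $\rho:=\|W-J\|_{\rm op}<1$.

We call $W$ *lazy* if $W\succeq-I/2$. The ring used in the experiments of [1] is lazy.

For $u=(x,y,v)$, define $d_i(u)=(d_{x,i},d_{y,i},d_{v,i})$ by

$$
d_{x,i}=\nabla_1F_i-\nabla^2_{12}f_i\,v,\qquad d_{y,i}=\nabla_2f_i,\qquad d_{v,i}=\nabla^2_{22}f_i\,v-\nabla_2F_i .
$$

Our $d_{v,i}$ has the opposite sign to that of [1], so that all three blocks descend. Let $v^*(x)$ solve $\bar d_v(x,y^*(x),v)=0$, and put $u^*(x)=(x,y^*(x),v^*(x))$. It is standard [19] that $y^*$ is $\kappa$-Lipschitz, $\|v^*\|\le\kappa$, and $\nabla\Phi(x)=\bar d_x(u^*(x))$. Let $\mathcal P$ be the projection onto $\mathcal U=\{u:\|v\|\le\kappa\}$.

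**Lemma II.3.** Let $u,u'\in\mathcal U$ and $\nu=\|(x,y)-(x',y')\|$. Between $u$ and $u'$, the map $d_{y,i}$ changes by at most $\nu$, and each of $d_{x,i},d_{v,i}$ changes by at most $2\kappa\nu+\|v-v'\|$. Moreover, $v^*$ is $4\kappa^3$-Lipschitz and $\nabla\Phi$ is $8\kappa^3$-Lipschitz.

*Proof.* The first claim follows from Assumption II.1 and $\|v\|\le\kappa$. Along the graph of $y^*$ we have $\nu\le2\kappa\|x-x'\|$. Since $\bar d_v$ is $1/\kappa$-strongly monotone in $v$, we get $\|v^*(x)-v^*(x')\|\le2\kappa^2\nu$. The bound for $\nabla\Phi=\bar d_x\circ u^*$ follows. ∎

For a fixed horizon $K$, write $[a]=(\sum_{k<K}\mathbb E\|a^k\|^2)^{1/2}$ and $\dot a^k=a^{k+1}-a^k$.

**Lemma II.4.** Let $\lambda\in(0,1]$, and let $a^k,b^k,c^k\ge0$ be square integrable, with $a^0$ deterministic. Suppose that $\mathbb E(a^{k+1})^2\le\mathbb E((1-\lambda)a^k+b^k)^2+\mathbb E(c^k)^2$. Then

$$[a]\le[b]/\lambda+(a^0+[c])/\sqrt\lambda .$$

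*Proof.* By convexity, $((1-\lambda)a+b)^2\le(1-\lambda)a^2+b^2/\lambda$. Summing over $k$ gives $\lambda[a]^2\le[b]^2/\lambda+(a^0)^2+[c]^2$. ∎

## III. The Algorithms and Their Complexity

### A. Algorithm development

Each agent stores an iterate $u_i$, a snapshot $s_i$ and a tracker $t_i$. Let $\Gamma$ multiply the three blocks by the stepsizes $\alpha,\beta,\eta>0$. Draw independent coins $\xi^k\sim\mathrm{Bernoulli}(p)$, shared by all agents, and put $d_i^k=d_i(u_i^k)$. S³LDBO [1] is the recursion

$$
\begin{aligned}
e^k&=d^k-s^k,\qquad z^k=t^k+\xi^ke^k/p,\qquad s^{k+1}=s^k+\xi^ke^k,\\
u^{k+1}&=\mathcal P\,W(u^k-\Gamma z^k),\qquad t^{k+1}=W(t^k+\xi^ke^k),
\end{aligned}\tag{2}
$$

where $\mathcal P$ acts at each agent. The vector $d^k$ is computed only when $\xi^k=1$. We allow any initialization with $u_i^0\in\mathcal U$ and $\bar t^0=\bar s^0$. The choice in [1] is $s^0=t^0=0$.

To reduce communication further, we use the momentum gossip of [4]. Our analysis of it requires the mixing step to be linear. We therefore move the projection into the local direction, using Robinson's normal map [18].

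> **Algorithm 1: S³LDBO with momentum gossip**
>
> Set $p=\sqrt{1-\rho}$, $W'=(I+W)/2$, $\rho'=(1+\rho)/2$, $r=\rho'/(1+\sqrt{1-\rho'^2})$, $u^0_-=u^0$ and $t^0_-=t^0$. Define
> $$\mathrm{Mix}(a,a_-;b)=\big((1+r^2)W'(a+b)-r^2(a_-+b),\ a+b\big).$$
> For $k=0,1,\dots$:
> 1. Draw $\xi^k$. Let $d_i^k=d_i(\mathcal Pu_i^k)+u_i^k-\mathcal Pu_i^k$, computed only if $\xi^k=1$.
> 2. Define $e^k$, $z^k$ and $s^{k+1}$ as in (2).
> 3. Set $(u^{k+1},u_-^{k+1})=\mathrm{Mix}(u^k,u_-^k;-\Gamma z^k)$.
> 4. Set $(t^{k+1},t_-^{k+1})=\mathrm{Mix}(t^k,t_-^k;\xi^ke^k)$.

Both algorithms use one communication round per iteration.

### B. Convergence results

For S³LDBO, define

$$
\tau=\frac1p+\frac{p}{(1-\rho)^2}\ \ \text{(general $W$)},\qquad \tau=\frac1p+\frac1{1-\rho}\ \ \text{(lazy $W$)}.
$$

For Algorithm 1, define $\tau=(1-\rho)^{-1/2}$. We measure progress by

$$R_k=\|\nabla\Phi(\bar x^k)\|^2+\|u^k-u^*(\bar x^k)\|^2,$$

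which also bounds the consensus errors of all three blocks.

Let $\Delta_0=\Phi(\bar x^0)-\inf\Phi$ and $\|u\|_\kappa^2=\kappa^6\|x\|^2+\kappa^4\|y\|^2+\|v\|^2$. Let $D$ multiply the $x$-block by $\kappa^{-4}$. The initialization error is

$$
I_0^2=\|\bar u^0-u^*(\bar x^0)\|_\kappa^2+\tau\|u^0_\perp\|_\kappa^2+\|D(s^0-d^0)\|_\kappa^2+\|Dt^0_\perp\|_\kappa^2 .
$$

It does not depend on $p$ or $\rho$ if the agents start from a common point. It vanishes for the warm start $u_i^0=u^*(x^0)$, $s^0=d^0$, $t_i^0=\bar d^0$.

**Theorem III.1 (Upper bound).** There are absolute constants $c,C>0$ with the following property. For every $p\in(0,1]$ and $K\ge1$, S³LDBO with $\beta=\eta=c/\tau$ and $\alpha=\beta/(32\kappa^4)$ satisfies

$$
\frac1K\sum_{k<K}\mathbb E R_k\le\frac{C\tau(\kappa^4\Delta_0+\kappa^2I_0^2)}{K}. \tag{3}
$$

**Theorem III.2 (Lower bound).** Fix $\kappa\ge8$, $p\in(0,1]$, $\rho\in[0,1)$, stepsizes $\alpha,\beta,\eta>0$, and the class of general or of lazy matrices. Suppose that there are finite $A,A'$ such that S³LDBO with $s^0=t^0=0$ satisfies

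$$
\sum_{k<K}\mathbb E\|\nabla\Phi(\bar x^k)\|^2\le A\Delta_0+A'I_0^2 \tag{4}
$$

for all $K$, all $u^0$, and all four-agent instances with these parameters and $W$ in the class. Then

$$
\beta,\eta\le\frac{30}{\tau},\qquad \alpha\le\frac{256(\beta+\eta)}{\kappa^4},\qquad A\ge\frac1\alpha\ge\frac{\kappa^4\tau}{15360}.
$$

Since $A'$ is arbitrary, the lower bound does not depend on the weights in $I_0$.

Together, the two theorems show that the rounds scale as $\tau$ and the evaluations as $p\tau$. So $p=1-\rho$ is a real transition. Decreasing $p$ from 1 down to this value saves evaluations at no cost in the order of the rounds. Below it, the rounds grow like $1/p$ and nothing more is saved. If $\rho$ is bounded away from 1, no choice of $p$ saves more than a constant factor.

**Theorem III.3 (Momentum gossip).** Theorem III.1 also holds for Algorithm 1, with its values of $p$ and $\tau$.

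When $\Delta_0+I_0^2/\kappa^2=\mathcal O(1)$, a uniformly chosen iterate of Algorithm 1 therefore has $\mathbb ER_k\le\varepsilon$ after $\mathcal O(\kappa^4/(\varepsilon\sqrt{1-\rho}))$ rounds. Each agent makes $\mathcal O(\kappa^4/\varepsilon)$ evaluations in expectation. In $\rho$ and $\varepsilon$, these counts match the single-level lower bounds of $\Omega(1/(\varepsilon\sqrt{1-\rho}))$ communication rounds [14] and $\Omega(1/\varepsilon)$ evaluation rounds [15].

**Theorem III.4 (Last iterate).** Let $0<\alpha\le p/2$, as holds in Theorem III.1. For every sufficiently large $K$, there is an instance with $\Delta_0\le2$, $I_0\le1$ and $s^0=t^0=0$ on which S³LDBO satisfies

$$\mathrm{Prob}\{\|\nabla\Phi(\bar x^K)\|\ge1/2\}\ge c'\alpha p^2/\log K,$$

where $c'>0$ is an absolute constant.

## IV. Concluding Remarks

We have determined the worst-case ergodic complexity of S³LDBO in $\kappa$, $p$ and $\rho$. Skipping removes exactly the network's contribution to the computational cost. With momentum gossip, it also gives the optimal network dependence of the communication cost within a single loop.

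Theorem III.2 concerns ergodic guarantees for recursion (2) with constant stepsizes, on the worst matrix of each class. It is not a lower bound for all algorithms, and inner loops can improve the power of $\kappa$ [8]. Its network-dependent examples use nonconvex $f_i$, as Assumption II.1 permits. The exact law for locally convex lower-level functions remains open.

## Appendix: Proofs of the Convergence Results

### 1) Notation and roadmap

Put $\theta=1-\rho$. Let $\mathbb E_k$ denote expectation conditional on $\mathcal F_k=\sigma(\xi^0,\dots,\xi^{k-1})$.

In Parts 1–4, let $\gamma=\beta=\eta=c/\tau$ with $c\le1$. The symbol $\lesssim$ hides absolute constants that do not depend on $c$. Triples and stacks of triples are measured in $\|\cdot\|_\kappa$, also inside $[\cdot]$. Single blocks are measured in the Euclidean norm. Note that $\mathcal P$ is nonexpansive in $\|\cdot\|_\kappa$.

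Multiply the $x$-blocks of $d^k,s^k,t^k,e^k,z^k$ by $\alpha/\gamma$, keeping their names. Then $\Gamma$ becomes the scalar $\gamma$. For either algorithm, $d_i^k=g_i(u_i^k)$ for a map $g_i$ that is 5-Lipschitz in $\|\cdot\|_\kappa$, by Lemma II.3. Its domain is $\mathcal U$ for (2), and the whole space for Algorithm 1.

Set $\lambda=\min\{p,\theta\}$ for (2), and $\lambda=p$ for Algorithm 1. In all cases $1/p\le1/\lambda\le\tau$. For (2) with general $W$, we also have $p/\lambda^2\le\tau$.

Define the shadow sequence by $w^0=\bar u^0$ and

$$
w^{k+1}=\mathcal P\big(w^k+\lambda(\bar u^k-w^k)-\gamma\bar d^k\big). \tag{5}
$$

Then $w^{k+1}$ is $\mathcal F_k$-measurable. With $\delta_i^k=u_i^k-w^k$, we can rewrite (5) as

$$
w^{k+1}=\mathcal P\big(w^k-\gamma(\bar g(w^k)+\omega^k)\big),\qquad \omega^k=\bar d^k-\bar g(w^k)-(\lambda/\gamma)\bar\delta^k. \tag{6}
$$

For Algorithm 1, omit the outer $\mathcal P$ in (5) and (6). Finally, put

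$$M=[\dot w],\qquad N=\sqrt\tau\,(I_0+\kappa\sqrt{\Delta_0})/c .$$

All sequence norms are finite, since the horizon is finite.

*Roadmap.* Part 2 proves $[\omega]\lesssim\tau M+N$, using only the Lipschitz continuity of the $g_i$. Part 3 proves $M\lesssim\gamma([\omega]+N)$, using only the bilevel structure. Part 4 combines the two bounds. Parts 5 and 6 contain the counterexamples.

### 2) Lemmas on the snapshot and consensus errors

Let $h_i^k=g_i(w^k)$ and $q^k=s^k-h^k$. Then $[d-h]\le5[\delta]$, $[\dot h]\le5M$ and $\|q^0\|_\kappa\lesssim I_0$.

**Lemma A.1.** For both algorithms, $[q]+[e]\lesssim M/p+[\delta]+I_0/\sqrt p$.

*Proof.* Since $h^{k+1}$ is $\mathcal F_k$-measurable,

$$\mathbb E_k\|q^{k+1}\|_\kappa^2=(1-p)\|q^k-\dot h^k\|_\kappa^2+p\|d^k-h^k-\dot h^k\|_\kappa^2 .$$

Use $\sqrt{1-p}\le1-p/2$ and apply Lemma II.4 with parameter $p/2$. This bounds $[q]$. The bound on $[e]$ follows from $e=(d-h)-q$. ∎

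**Lemma A.2.** For both algorithms,

$$
[t_\perp]+[e]\lesssim M/\lambda+\lambda\tau[\delta]+N, \tag{7}
$$

$$
[\delta]\lesssim(\gamma/\lambda)\big([t_\perp]+[e]+N\big). \tag{8}
$$

*Proof.* The bound on $[e]$ in (7) follows from Lemma A.1, since $\lambda\tau\ge1$. We first treat recursion (2).

*The tracker, general $W$.* Separating the conditional mean and variance gives

$$\mathbb E_k\|t_\perp^{k+1}\|_\kappa^2\le\big((1-\lambda)\|t_\perp^k\|_\kappa+p\|e^k\|_\kappa\big)^2+p\|e^k\|_\kappa^2 .$$

By Lemma II.4 and $\lambda\le p$, we have $[t_\perp]\le2(p/\lambda)[e]+N$. Now (7) follows from Lemma A.1, because $p/\lambda\le\lambda\tau$ and $\sqrt p/\lambda\le\sqrt\tau$.

*The tracker, lazy $W$.* Let $m^k=(t^k-Wq^k)_\perp$. Since $\xi^ke^k=\dot q^k+\dot h^k$,

$$m^{k+1}=W\big(m^k+(W-I)q_\perp^k+\dot h_\perp^k\big).$$

Every eigenvalue $\mu$ of $W$ on $\mathbf 1^\perp$ satisfies $1-|\mu|\ge\lambda$ and $(1-\mu)/(1-|\mu|)\le3$. Apply Lemma II.4 on each eigenspace with parameter $1-|\mu|$, and sum the squares. This gives $[m]\lesssim[q]+M/\lambda+N$. Since $[t_\perp]\le[m]+[q]$, Lemma A.1 yields (7).

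*The deviation.* By induction, $\bar t^k=\bar s^k$. Therefore

$$z^k-\bar d^k=t_\perp^k+e_\perp^k+(\xi^k/p-1)e^k .$$

Because $\mathcal P$ is nonexpansive,

$$\|\delta^{k+1}\|_\kappa\le\|(W-\lambda J)\delta^k-\gamma W(z^k-\bar d^k)\|_\kappa .$$

As $\|W-\lambda J\|_{\rm op}\le1-\lambda$, we obtain

$$\mathbb E_k\|\delta^{k+1}\|_\kappa^2\le\big((1-\lambda)\|\delta^k\|_\kappa+\gamma\|t_\perp^k\|_\kappa+\gamma\|e^k\|_\kappa\big)^2+\gamma^2\|e^k\|_\kappa^2/p .$$

Lemma II.4 gives (8), since $\|\delta^0\|_\kappa\le I_0/\sqrt\tau\le\gamma N$.

*Algorithm 1.* A sequence updated by Mix with inputs $b^k$ satisfies

$$a^k=Q_k(W')a^0+\sum_{j<k}Q_{k-j}(W')b^j,$$

where $Q_{-1}=Q_0=1$ and $Q_{j+1}(\mu)=(1+r^2)\mu Q_j(\mu)-r^2Q_{j-1}(\mu)$. As $Q_j(1)=1$, the averages obey $\bar a^{k+1}=\bar a^k+\bar b^k$. In particular, $\bar t^k=\bar s^k$.

The other eigenvalues of $W'$ have the form $\mu=\rho'\cos\phi$ with $\phi\in[0,\pi/2]$. Since $(1+r^2)\rho'=2r$, solving the recurrence gives

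$$Q_j(\mu)=r^j\left(\frac{\cos((j+\frac12)\phi)}{\cos(\phi/2)}+(1-r)\frac{\sin j\phi}{\sin\phi}\right),$$

with the value at $\phi=0$ taken by continuity. Also $1-r\ge\lambda/3$. Hence

$$|Q_j(\mu)|\le r^j\big(\sqrt2+(1-r)j\big)\lesssim r^{j/2}\le(1-\lambda/6)^j .$$

Suppose that $b^k=b_1^k+(\xi^k/p-1)b_2^k$, where $b_1^k,b_2^k$ are $\mathcal F_k$-measurable. Use Young's convolution inequality for $b_1$ and the orthogonality of martingale differences for $b_2$. With $\lambda=p$, this gives

$$[a_\perp]\lesssim\big([b_{1,\perp}]+[b_2]\big)/\lambda+\|a^0_\perp\|_\kappa/\sqrt\lambda .$$

For $a=t$, take $b_1=b_2=pe$. Then $[t_\perp]\lesssim[e]+N$, which implies (7). For $a=u$, take $b_1=-\gamma(t+e)$ and $b_2=-\gamma e$. This proves (8) for $\delta_\perp=u_\perp$. Finally, $\bar\delta^0=0$ and

$$\bar\delta^{k+1}=(1-\lambda)\bar\delta^k-\gamma(\xi^k/p-1)\bar e^k,$$

so Lemma II.4 gives $[\bar\delta]\le\gamma[e]/\lambda$. ∎

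Substitute (7) into (8). The coefficient of $[\delta]$ on the right is $\mathcal O(\gamma\tau)=\mathcal O(c)$, so this term can be absorbed when $c$ is small. We obtain $(\lambda/\gamma)[\delta]\lesssim\tau M+N$. Since $[\omega]\le(5+\lambda/\gamma)[\delta]$ and $\lambda\ge\gamma$,

$$
[\omega]+[\delta]\lesssim\tau M+N. \tag{9}
$$

### 3) Lemmas on the perturbed centralized iteration

The next lemma bounds both the distance to a moving minimizer and the movement of the iterate. The second bound saves a factor $\kappa$ over the first. Related function-value potentials are used in [7].

**Lemma A.3.** Let $\gamma\le1$, and let $\Pi$ be the projection onto a closed convex set $\mathcal K$. Let each $\varphi_k$ be 1-smooth and $1/\kappa$-strongly convex, with unconstrained minimizer $m^k\in\mathcal K$. Suppose that $\|\nabla\varphi_{k+1}-\nabla\varphi_k\|\le\zeta^k$ on $\mathcal K$. Let $a^0\in\mathcal K$ and $\pi^k=\Pi a^k$, and consider either of the deterministic recursions

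$$
\text{(i)}\ \ a^{k+1}=\Pi\big(a^k-\gamma(\nabla\varphi_k(a^k)+b^k)\big),\qquad
\text{(ii)}\ \ a^{k+1}=a^k-\gamma\big(\nabla\varphi_k(\pi^k)+a^k-\pi^k+b^k\big).
$$

Put $B=[b]+\kappa[\zeta]/\gamma+\|a^0-m^0\|/\sqrt\gamma$. Then $[a-m]\le\kappa B$ and $[\dot a]\le6\gamma B$.

*Proof.* When $b^k=0$, both update maps fix $m^k$ and are $(1-\gamma/\kappa)$-Lipschitz. For (ii), this is seen by writing the map as $(1-\gamma)I+\gamma(I-\nabla\varphi_k)\circ\Pi$. Strong convexity gives $\|\dot m^k\|\le\kappa\zeta^k$. Thus

$$\|a^{k+1}-m^{k+1}\|\le(1-\gamma/\kappa)\|a^k-m^k\|+\gamma\|b^k\|+\kappa\zeta^k,$$

and Lemma II.4 proves the first claim.

Next, we show that

$$\langle\nabla\varphi_k(\pi^k)+b^k,\dot\pi^k\rangle\le-\|\dot\pi^k\|^2/\gamma .$$

In case (i), $\pi^k=a^k$ and this is the projection inequality. In case (ii), let $o^k=a^k-\pi^k$. Then

$$\gamma(\nabla\varphi_k(\pi^k)+b^k)=-\dot\pi^k-o^{k+1}+(1-\gamma)o^k,$$

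and the inequality follows from $\langle o^k,\dot\pi^k\rangle\le0\le\langle o^{k+1},\dot\pi^k\rangle$.

Let $\psi_k=\varphi_k-\varphi_k(m^k)\ge0$. Smoothness and Young's inequality give

$$\psi_k(\pi^{k+1})\le\psi_k(\pi^k)-\|\dot\pi^k\|^2/(4\gamma)+\gamma\|b^k\|^2 .$$

The function $\varphi_{k+1}-\varphi_k$ is $\zeta^k$-Lipschitz on $\mathcal K$, and $\varphi_k(m^k)\le\varphi_k(m^{k+1})$. Hence

$$(\psi_{k+1}-\psi_k)(\pi^{k+1})\le\zeta^k\|\pi^{k+1}-m^{k+1}\| .$$

Summing and using $[\pi-m]\le[a-m]\le\kappa B$, we get

$$[\dot\pi]^2\le2\gamma\|a^0-m^0\|^2+4\gamma^2[b]^2+4\gamma[\zeta]\kappa B\le4\gamma^2B^2 .$$

This settles case (i). In case (ii), put $G^k=\nabla\varphi_k(\pi^k)+o^k$, so that $\dot a^k=-\gamma(G^k+b^k)$. Then $\|G^0\|\le\|a^0-m^0\|$ and

$$\|G^{k+1}\|\le(1-\gamma)\|G^k\|+\gamma\|b^k\|+2\|\dot\pi^k\|+\zeta^k .$$

Lemma II.4 gives $[G]\le5B$, and so $[\dot a]\le6\gamma B$. ∎

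**Lemma A.4.** Write $w^k=(x^k,y^k,v^k)$ for the shadow sequence. For both algorithms,

$$
M/\gamma+\big([\nabla\Phi(x)]+[w-u^*(x)]\big)/\kappa\lesssim[\omega]+N. \tag{10}
$$

*Proof.* We argue for a fixed coin sequence. Squaring and taking expectations then gives (10). Define

$$X=\kappa^3[\dot x]/\gamma,\qquad Z=[\omega]+\|w^0-u^*(x^0)\|_\kappa/\sqrt\gamma+X .$$

For the $y$-block, apply Lemma A.3 on the whole space, with $\varphi_k=f(x^k,\cdot)$ and $\zeta^k=\|\dot x^k\|$. Here $B\le Z/\kappa^2$, so

$$[y-y^*(x)]\le Z/\kappa,\qquad\kappa^2[\dot y]\le6\gamma Z .$$

For the $v$-block, let $\mathcal K$ be the ball of radius $\kappa$. Let $\varphi_k$ be the quadratic with gradient $\bar d_v(x^k,y^*(x^k),\cdot)$. Use case (i) for S³LDBO and case (ii) for Algorithm 1. By Lemma II.3, we may take $\zeta^k=4\kappa^2\|\dot x^k\|$, and $[b]\le[\omega]+2\kappa[y-y^*(x)]$. Hence $B\le6Z$, and

$$[v-v^*(x)]\le6\kappa Z,\qquad[\dot v]\le36\gamma Z .$$

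For the $x$-block, write $\dot x^k=-\alpha(\nabla\Phi(x^k)+b^k)$. Lemma II.3 and $\gamma/\alpha=32\kappa^4$ give $[b]\le8\kappa Z+32\kappa[\omega]$. Since $8\kappa^3\alpha\le1$,

$$\Phi(x^{k+1})\le\Phi(x^k)-\tfrac\alpha2\|\nabla\Phi(x^k)\|^2+\tfrac\alpha2\|b^k\|^2 .$$

Thus $[\nabla\Phi(x)]\le\sqrt{2\Delta_0/\alpha}+[b]$. It follows that

$$X\le\frac{\sqrt{2\Delta_0/\alpha}+2[b]}{32\kappa}\le\frac\kappa4\sqrt{\frac{\Delta_0}{\gamma}}+\frac Z2+2[\omega].$$

Inserting this into the definition of $Z$ gives $Z\lesssim[\omega]+N$. The bounds for the three blocks now imply (10). ∎

### 4) Proofs of Theorems III.1 and III.3

By (9) and (10),

$$[\omega]+[\delta]\lesssim c([\omega]+N)+N .$$

Fix a small absolute $c$. Then $[\omega]+[\delta]\lesssim N$. The maps $\nabla\Phi$ and $u^*$ are $\mathcal O(\kappa^3)$-Lipschitz in the Euclidean norm. Hence replacing the shadow by the true iterates changes $\sqrt{R_k}$ by $\mathcal O(\|\delta^k\|_\kappa)$. Together with (10), this gives $\sum_{k<K}\mathbb ER_k\lesssim\kappa^2N^2$, which is (3). ∎

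### 5) Proof of Theorem III.2

We return to the unscaled recursion (2), with $s^0=t^0=0$ and $x\in\mathbb R$. Unless stated otherwise, $W=\rho I+\theta J$, which belongs to both classes.

**Lemma A.5.** Suppose that (4) holds. Consider a $C^\infty$ instance in which $0$ minimizes $\Phi$, $\Phi''(0)>0$, $\|v^*(0)\|<\kappa$, and $d_i(u^*(0))=0$ for all $i$. Linearize (2) at $u^*(0)$, by dropping $\mathcal P$ and replacing each $d_i$ by its derivative. Then, from any initial perturbation of $u$, the linearized recursion satisfies

$$\sum_k\mathbb E(\bar x^k)^2<\infty,\qquad\sum_k\mathbb E(\bar d_x^k)^2<\infty .$$

*Proof.* Start the original recursion at $u^*(0)$ plus $\epsilon$ times the perturbation. Then $\Delta_0$ and $I_0^2$ are $\mathcal O(\epsilon^2)$. For fixed $K$ there are finitely many coin sequences, and along each of them the iterates are differentiable in $\epsilon$ at $0$. Divide (4) by $\epsilon^2$, let $\epsilon\to0$, and then let $K\to\infty$. This proves the first claim. The second follows from $\alpha\bar d_x^k=\bar x^k-\mathbb E_k\bar x^{k+1}$. ∎

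**Step 1: reduction to one mode.** Let $(\chi,H)$ be one of the pairs

$$\chi=(1,1,1,1),\ H=(\tfrac12,\tfrac12,\tfrac12,\tfrac12),\qquad\text{or}\qquad\chi=(1,-1,0,0),\ H=(-\tfrac12,-\tfrac12,\tfrac34,\tfrac34).$$

Suppose that $W\chi=\mu\chi$. With $y\in\mathbb R$, use the following instances.

- To test $\gamma=\beta$, take $F_i=x^2/4+\chi_i\sin x\sin y/4$ and $f_i=H_iy^2/2$. Perturb $y$ by $\chi$.
- To test $\gamma=\eta$, take $F_i=x^2/4$ and $f_i=H_iy^2/2+\chi_ixy/4$. Perturb $v$ by $\chi$.

Since $\bar H\ge1/8$ and $\Phi=x^2/4$, both satisfy Assumption II.1 and the hypotheses of Lemma A.5. In the linearized recursion, the perturbed block, its snapshot and its tracker remain multiples of $\chi$. Their coefficients $(a,s,t)$ start at $(1,0,0)$. With $e=H_1a-s$, they obey

$$
a^+=\mu\big(a-\gamma(t+\xi e/p)\big),\qquad t^+=\mu(t+\xi e),\qquad s^+=s+\xi e. \tag{11}
$$

Moreover, $\bar d_x=\bar x/2\pm(\sum_i\chi_i^2)a/16$. Lemma A.5 therefore gives $\sum_k\mathbb E(a^k)^2<\infty$.

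**Step 2: the coin forces $\gamma\le6p$.** Take the first pair, so that $\mu=1$ and $t=s$. With $b=2s$ and $\gamma'=\gamma/2$, recursion (11) becomes

$$a^+=a-\gamma'b-\gamma'\xi(a-b)/p,\qquad b^+=b+\xi(a-b).$$

Let $S=\sum_k\mathbb E(a^k)^2\in[1,\infty)$. Since $\mathbb E(b^+)^2=(1-p)\mathbb Eb^2+p\mathbb Ea^2$ and $b^0=0$, we also have $\sum_k\mathbb E(b^k)^2=S$. Hence $T=\sum_k\mathbb Ea^kb^k$ converges, and $T\le S$. Summing the expression for $\mathbb Ea^+b^+$ gives

$$T=(1-p)(T-\gamma'S)+p(S-\gamma'T)-\gamma'(S-T).$$

This is equivalent to $(p-\gamma'(1-p))(S-T)=\gamma'S$. The right side is positive, so $\gamma'(1-p)<p$. In addition, $\mathbb Ea^k=(1-\gamma')^k\to0$ forces $\gamma'<2$. Using the first inequality for $p\le2/3$ and the second otherwise, we get $\gamma'\le3p$.

**Step 3: the network.** If $\rho<1/2$, then $\tau\le5/p$, and Step 2 already gives $\gamma\tau\le30$. So let $\rho\ge1/2$, and take the second pair, with $\mu=\pm\rho$.

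The expectations of $(a,s,t)$ obey (11) with $\xi$ replaced by $p$. They are bounded, because $\mathbb Ea^k$ is bounded, $p>0$ and $|\mu|<1$. Thus, for $|\zeta|>1$, the series $\hat a(\zeta)=\sum_k\mathbb Ea^k\zeta^{-k}$ converges and satisfies $\Psi(\zeta)\hat a(\zeta)=\zeta$, where

$$\Psi(\zeta)=\zeta-\mu-\frac{\mu\gamma}2\cdot\frac{(\zeta-1)(\zeta-\mu+\mu p)}{(\zeta-1+p)(\zeta-\mu)}.$$

So $\Psi$ has no zero with $|\zeta|>1$. It is continuous for real $|\zeta|\ge1$, and tends to $\pm\infty$ as $\zeta\to\pm\infty$. Hence $\Psi(1+\theta)>0$ and $\Psi(-1)\le0$. Note also that $\theta+\rho p\ge p$.

For the lazy class, use $W=\rho I+\theta J$, for which $\mu=\rho$. Then

$$0<\Psi(1+\theta)\le2\theta-\rho\gamma/4,$$

so $\gamma\le16\theta$.

For the general class, use $W=\rho P+\theta J$, where the permutation matrix $P$ swaps agents 1 and 2. Then $\mu=-\rho$, and

$$0\ge\Psi(-1)=-\theta+\frac{\rho\gamma(\theta+\rho p)}{(2-p)\theta}\ge-\theta+\frac{\gamma p}{4\theta},$$

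so $\gamma\le4\theta^2/p$. Combined with Step 2, both cases give $\beta,\eta\le30/\tau$.

**Step 4: the factor $\kappa^4$.** Let $\sigma=1/\kappa$ and $y=(y_1,y_2)$. Give all agents the functions

$$F=y_2,\qquad f=\sigma\|y\|^2-\frac{xy_1}2-\frac{\sigma^3}4\sin\frac{y_2}\sigma\Big(1-\cos\frac{y_1}\sigma\Big).$$

We have $\sin b\,(1-\cos a)=\sin b-\frac12\sin(b+a)-\frac12\sin(b-a)$. The Hessian of this function has norm at most 3 and is 4-Lipschitz. Hence Assumption II.1 holds for $\kappa\ge8$.

The equation $\partial f/\partial y_2=0$ reads

$$y_2/\sigma=\tfrac18\cos(y_2/\sigma)\big(1-\cos(y_1/\sigma)\big).$$

It implies $|y_2/\sigma|\le1/4$, and then $y_2\ge0$. So $\Phi\ge0=\Phi(0)$. Near the origin, the last term of $f$ is $-y_1^2y_2/8$ to leading order. Therefore $\Phi''(0)=\kappa^3/128$ and $v^*(0)=(0,\kappa/2)$, and Lemma A.5 applies.

Perturb only $x$, by 1 at every agent. The agents remain identical and $\mathbb E_kz^k=d^k$. So the expectations in the linearized recursion obey

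$$x^+=x-\alpha v_1/2,\qquad y_1^+=(1-b_1)y_1+\beta x/2,\qquad v_1^+=(1-b_2)v_1+\eta\kappa y_1/8,$$

where $b_1=2\sigma\beta$ and $b_2=2\sigma\eta$. Writing $\zeta=1+\nu$, we find for large $|\zeta|$ that

$$\sum_k\mathbb Ex^k\zeta^{-k}=\frac{\zeta(\nu+b_1)(\nu+b_2)}{\nu(\nu+b_1)(\nu+b_2)+\alpha\beta\eta\kappa/32}.$$

Suppose that $\alpha\beta\eta\kappa/32>b_1b_2(b_1+b_2)$. By the Routh–Hurwitz criterion, the denominator has a root with $\mathrm{Re}\,\nu>0$. The numerator does not vanish there, so there is a pole with $|\zeta|>1$. Then $\mathbb Ex^k$ is unbounded, contradicting Lemma A.5. Hence $\alpha\le256(\beta+\eta)/\kappa^4$.

**Step 5: $A\ge1/\alpha$.** Take $F_i=\epsilon x^2/2$, $f_i=y^2/2$ and $u_i^0=(1,0,0)$. Then $\mathbb E\bar x^k=(1-\alpha\epsilon)^k$, $\Delta_0=\epsilon/2$ and $I_0^2\le\epsilon^2$. For small $\epsilon$, Jensen's inequality and (4) give

$$\frac\epsilon{2\alpha}\le\sum_k\epsilon^2(1-\alpha\epsilon)^{2k}\le\frac{A\epsilon}2+A'\epsilon^2 .$$

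Letting $\epsilon\to0$ completes the proof. ∎

### 6) Proof of Theorem III.4

Let $K>4$ and $g=K^{-1/2}$. Define

$$G(x)=\max\big\{0,\ \min\{g+\max\{x,0\},\ 2-g-x\}\big\}.$$

Give all agents $f_i=y^2/2$ and $F_i=\Phi(x)$, where $\Phi'=-G$. Start them at a common point with $y^0=v^0=0$. After changing the sign of $s$, recursion (2) becomes

$$x^+=x+\alpha\big(s+\xi(G(x)-s)/p\big),\qquad s^+=s+\xi(G(x)-s).$$

First run this recursion from $(x,s)=(0,g)$, and let $T\ge1$ be the first time at which $G(x)\ge1/2$. By induction, $0\le s\le G(x)$ before time $T$, and each step lies in $[0,\alpha G(x)/p]\subset[0,1/4]$. So the iterates stay in the region where $G(x)=g+x$. Each head multiplies $G(x)$ by at least $1+\alpha$. Therefore $\mathbb ET\le\ell/2$, where

$$\ell=\frac2p\left\lceil\frac{\log(1/g)}{\log(1+\alpha)}\right\rceil\lesssim\frac{\log K}{\alpha p}.$$

By Markov's inequality, $\mathrm{Prob}\{T\le\ell\}\ge1/2$. Hence some $j\le\ell$ has $\mathrm{Prob}\{T=j\}\ge1/(2\ell)$.

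For large $K$, we have $m:=K-j\ge1$. Start the algorithm at $x^0=-\alpha g(1/p+m-1)$ with $s^0=0$. Then $\Delta_0\le\alpha g^2(1/p+K)+1\le2$ and $I_0\le g\le1$.

If $\xi^0=1$, then $s^1=g$. The iterate then advances by $\alpha g$ per step, whatever the coins show, until $(x^m,s^m)=(0,g)$. The later coins are independent of $\xi^0$, so

$$\mathrm{Prob}\{G(x^K)\ge1/2\}\ge\frac p{2\ell}\ge\frac{c'\alpha p^2}{\log K}.\qquad∎$$
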